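\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\def\tr{\operatorname{Tr}}
\def\val{\operatorname{val}}
\def\1{\mathbbm{1}}
\def\ox{\otimes}
\def\E{\mathbb{E}}
\def\Cc{C_{\rm conf}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{Environment-assisted classical capacities of unitary and measurement interactions are uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A helper who prepares the environment of a quantum channel may be passive, may share entanglement with the receiver, or may confer with the sender. Karumanchi, Mancini, Winter and Yang gave regularized formulas for the three resulting classical capacities and left their computation open. We show that no algorithm approximates any of them within a fixed additive error, when the finite dimensions are part of the input. This holds on each of two classes of interactions. The first consists of unitaries whose inputs and outputs all have the same dimension, so that the helper controls the whole environment. The second consists of joint measurements of the two inputs. For these the capacity has a single-letter formula if the helper is separable, and also if sender and helper merge into one party. The main step is to construct a measurement whose capacities encode the sofic value of a given subgroup test.
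\end{abstract}

\section{Introduction}

The noise of a quantum channel comes from an interaction with an environment. Karumanchi, Mancini, Winter and Yang~\cite{KMWY14,KMWY16} studied what happens when a helper, Helen, chooses the initial state of that environment in order to assist the sender Alice and the receiver Bob. For classical messages they introduced three capacities: $C_H$ for a passive helper, $C_{EH}$ for a passive helper entangled with Bob, and $\Cc$ for a helper who knows the message. In all three, Alice and Helen may each entangle many channel uses, but they are not entangled with one another. The computation of these capacities is the main problem left open in~\cite{KMWY16}, where the interactions of principal interest are unitaries.

Undecidability has since been found in several communication problems, among them channels with memory~\cite{EPG}, multiple access channels with entangled senders~\cite{LALS}, and a restricted zero-error capacity~\cite{BMZ}. Very recently the quantum capacity of memoryless channels was shown to be uncomputable~\cite{UQ}, by a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick~\cite{BCLV,BCV}. These tests are our starting point too. The corresponding result for the ordinary classical capacity is reported in~\cite{UG} (Ref.~15 there; we know it only through that account and do not use it). An ordinary channel is an isometric interaction whose helper has a one-dimensional input, so that result carries over to general isometries, through instances in which Helen does nothing.

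Here we treat two classes on which those instances are harmless. A \emph{unitary} with a one-dimensional helper is a noiseless channel followed by a partial trace. A \emph{measurement} with a one-dimensional helper breaks entanglement and has a single-letter capacity~\cite{Shor02}. We prove that $C_H$, $C_{EH}$ and $\Cc$ are uncomputable on both classes. For measurements this is caused entirely by the helper's entanglement across channel uses and her independence from Alice. For unitaries it shows that the value $\Cc=1$, found in~\cite{KMWY16} for all two-qubit gates, has no computable extension to general dimension.

The idea is to let Alice and Helen each link the channel uses by maximally entangled pairs, along the edges of a common graph. The channel measures randomly chosen observables. Whenever these choices match a small subgraph, one parity of the outcomes is fixed and one bit can be sent. The rate thus counts subgraphs, and its optimum over graphs is uncomputable. Most of the work lies in showing that no other input does appreciably better.

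The paper is organized as follows. Section~\ref{sec:models} recalls the models and states the main theorem. Section~\ref{sec:mono} proves monogamy relations for the prediction of measurement outcomes. Section~\ref{sec:meas} treats measurements and Section~\ref{sec:unit} unitaries. The appendices contain a random construction and a combinatorial argument.

\section{Notation and models}\label{sec:models}

All Hilbert spaces are finite dimensional, $|A|$ is the dimension of $A$, and logarithms are to base $2$. We write $S$ for the von Neumann entropy, $H_2$ for the binary entropy, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms. A contraction is an operator of norm at most $1$. The Pauli matrices are $\sigma_1,\sigma_2,\sigma_3$, and $\bar X$ is the complex conjugate of $X$. Identity factors are omitted. If $\ket a$ is a vector on some of the systems, then $\bra a X\ket a$ is an operator on the others.

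An \emph{interaction} is an isometry $W:A\ox E\to B\ox F$, with channel $\mathcal N(\rho)=\tr_F W\rho W^\dag$. Alice controls $A$, Helen controls $E$, and Bob receives $B$. We call $W$ a \emph{measurement interaction} if $\mathcal N(\rho)=\sum_y\tr(\rho\Lambda_y)\proj y$ for a POVM $\{\Lambda_y\}$ on $AE$. By the coding theorems of~\cite{KMWY16}, each of the three capacities equals
\begin{equation}\label{eq:cap}
\sup_n\frac1n\max I(M:B^nK),
\end{equation}
where the classical label $M=\mu$ selects a product input $\alpha_\mu^{A^n}\ox\kappa_\mu^{E^nK}$ and Bob holds $K$. For $C_{EH}$ the state $\kappa_\mu$ does not depend on $\mu$. For $\Cc$ the system $K$ is trivial. For $C_H$ both restrictions apply, so $C_H\le C_{EH}$ and $C_H\le\Cc$. By superadditivity the supremum is a limit, and each capacity satisfies $C(W^{\ox k})=kC(W)$.

\begin{lemma}[Bri\"et/Harremo\"es~\cite{BH}; Audenaert~\cite{Aud}]\label{lem:JS}
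For any two states,
\[
S\left(\tfrac12(\rho+\rho')\right)-\tfrac12S(\rho)-\tfrac12S(\rho')\le\tfrac12\|\rho-\rho'\|_1 .
\]
\end{lemma}

Applying this to a classical bit $O=\pm1$ with side information $R$, and to the same state with $O$ flipped, gives
\begin{equation}\label{eq:bias}
1-S(O|R)\le\max_Z\langle O\ox Z\rangle ,
\end{equation}
where $Z$ ranges over the Hermitian contractions on $R$.

A \emph{subgroup test} $\mathcal T$ consists of a finite non-empty set $\Sigma$ of generators, a finite set $\mathcal W$ of elements of the free group on $\Sigma$, and a rational acceptance probability for each subset of $\mathcal W$. An \emph{action} $\pi$ assigns a permutation $\pi_x$ of $[n]=\{1,\dots,n\}$ to each $x\in\Sigma$, and hence $\pi_w$ to each word $w$. Its value $\val(\pi)$ is the acceptance probability of $\{w\in\mathcal W:\pi_wk=k\}$, averaged over $k\in[n]$. The \emph{sofic value} $\val(\mathcal T)$ is the supremum over all $n$ and $\pi$.

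\begin{lemma}[Bowen/Chapman/Lubotzky/Vidick~{\cite[Thms.~7.3, 7.4]{BCLV}}, \cite{BCV}]\label{lem:AL}
There is an algorithm that maps a Turing machine to a subgroup test $\mathcal T$ and a rational $\theta>0$, such that $\val(\mathcal T)=1$ if the machine halts and $\val(\mathcal T)\le1-\theta$ otherwise.
\end{lemma}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $C$ be one of $C_H$, $C_{EH}$, $\Cc$, and fix one of the two classes
\begin{enumerate}
\item[(a)] measurement interactions;
\item[(b)] unitary interactions with $|A|=|E|=|B|=|F|$.
\end{enumerate}
There is an algorithm that maps a Turing machine to an interaction $W$ in that class, with algebraic entries, and a rational $r$, such that $C(W)\ge r+1$ if the machine halts and $C(W)\le r$ otherwise.
\end{theorem}

The dimensions depend on the machine. Taking tensor powers replaces the gap $1$ by any constant.

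\section{Predicting the outcome of a joint measurement}\label{sec:mono}

Throughout, $N$ is a large even integer. A term $o(1)$ is bounded by an explicit function that vanishes as $N\to\infty$, uniformly in the input states and the block length.

\subsection{Admissible observables}

For an operator $X$ on $A\ox E$ define
\[
\|X\|_{\rm R}=\max_{\|L\|_2=\|L'\|_2=1}|\tr X(L\ox L')|,\qquad
\|X\|_{\rm inj}=\max|\bra{a\ox e}X\ket{a'\ox e'}|,
\]
the second maximum being over unit vectors. The first norm is the largest operator Schmidt coefficient. It is multiplicative under tensor products, which are always taken with respect to the cut $AA':EE'$.

\begin{definition}
A Hermitian contraction $X$ on $A\ox E$ is \emph{admissible} if $\|X\|_{\rm R}<N^{1/20}$ and $\|X\|_{\rm inj}<N^{-9/20}$. A Hermitian contraction $Y$ on $A\ox R$ is \emph{thin on $A$} if $\tr_AY^2\le N^{-7/10}$.
\end{definition}

Admissibility is preserved by complex conjugation and by exchanging $A$ with $E$. The basic example of a thin operator is the projector onto a maximally entangled state of rank $N$.

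\begin{lemma}\label{lem:exist}
For every $k$ and all large even $N$ there are unitaries $V_1,\dots,V_k:\mathbb C^N\ox\mathbb C^N\to\mathbb C^2\ox\mathbb C^{N^2/2}$, with entries in $\mathbb Q[i]$, for which the observables $X_{l,i}=V_l^\dag\sigma_iV_l$ have the following property. All $X_{l,i}$, all $X_{l,i}\ox X_{l',i'}$, and all $X_{l,i}\ox\bar X_{l',i'}$ with $l\ne l'$ are admissible.
\end{lemma}

The proof is in Appendix~\ref{app:random}. Admissibility is decidable by the Tarski--Seidenberg theorem, so such unitaries can be found by search.

\begin{lemma}\label{lem:thin}
Let $X$ be admissible on $A\ox E$.
\begin{enumerate}
\item[(a)] If $\ket\eta$ is a unit vector on $EE'$ and $Z$ is a Hermitian contraction on $RE'$, then $\bra\eta X\ox Z\ket\eta$ is within $2N^{-1/20}$, in norm, of an operator on $AR$ that is thin on $A$.
\item[(b)] If $Y$ acts on $ER$ and is thin on $E$, then $\tr_A(XY^2X)\le N^{-3/5}$.
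\item[(c)] Any Hermitian $Y$ on $AR$ and $Y'$ on $AR'$ satisfy $\|YY'\|^2\le\|\tr_AY^2\|\,\|\tr_AY'^2\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\ket\eta=\sum_i\sqrt{p_i}\ket{ii}$, $X_{ij}=\bra iX\ket j$ and $Z_{ij}=\bra iZ\ket j$. The operator in question is $\sum_{ij}\sqrt{p_ip_j}X_{ij}\ox Z_{ij}$. Call $i$ light if $p_i\le N^{-4/5}$, and heavy otherwise. The terms with both indices light form a Hermitian contraction $Y$. The Gram matrix $(\tr X_{ij}^\dag X_{kl})$ has norm at most $\|X\|_{\rm R}^2$, and $\sum_iZ_{ij}^\dag Z_{ij}\le\1$. Hence
\[
\tr_AY^2\le N^{1/10}\sum_{i,j\text{ light}}p_ip_jZ_{ij}^\dag Z_{ij}\le N^{-7/10}.
\]
For fixed $i$ and any range of $j$, the Cauchy--Schwarz inequality gives
\[
\Big\|\sum_j\sqrt{p_j}X_{ij}\ox Z_{ij}\Big\|^2\le\Big\|\sum_jZ_{ij}Z_{ij}^\dag\Big\|\,\Big\|\sum_jp_jX_{ij}^\dag X_{ij}\Big\|\le\|X\|_{\rm inj}^2 .
\]
Moreover $\sum_{i\text{ heavy}}\sqrt{p_i}\le N^{2/5}$. So the sum of the terms with $i$ heavy has norm at most $N^{-1/20}$. Taking adjoints, the same holds for the terms with $i$ light and $j$ heavy.

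(b) Let $X=\sum_\mu x_\mu L_\mu\ox L'_\mu$ be an operator Schmidt decomposition. Then
\[
\tr_A(XY^2X)=\sum_\mu x_\mu^2\,L_\mu'^\dag Y^2L'_\mu\le\|X\|_{\rm R}^2\;\1^E\ox\tr_EY^2 .
\]

(c) Expand in a basis of $A$. The blocks $Y_{ab}$ and $Y'_{bc}$ commute, so
\[
\bra\psi YY'\ket\phi=\sum_{abc}\langle Y_{bc}'^\dag\psi_a|Y_{ab}\phi_c\rangle .
\]
Apply Cauchy--Schwarz, using $\sum_{ab}Y_{ab}^\dag Y_{ab}=\tr_AY^2$ and $\sum_{bc}Y'_{bc}Y_{bc}'^\dag=\tr_AY'^2$.
\end{proof}

Part (c) is a form of the argument behind the operator version of weak monotonicity in~\cite{LKH}.

\subsection{Monogamy of guesses}

A \emph{port} $u$ is a pair of $N$-dimensional systems $A_u$, $E_u$. Consider a finite set of ports, and fix a pure state $\ket a$ of Alice's systems. For a set $T$ of ports, $A_T$ and $E_T$ denote the corresponding tensor products.

\begin{definition}
Let $u\notin T$. A \emph{guess for $u$ from $T$} is a Hermitian contraction $\Theta=\sum_{i=1}^3X_i\ox Z_i$. Here the $X_i$ are admissible on $A_uE_u$, and the $Z_i$ are Hermitian contractions on $A_TR$, where $R$ is any further system not held by Alice. We put
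\[
\alpha_u(T)=\sup_\Theta\|\bra a\Theta\ket a\|,\qquad \xi=7N^{-1/40}.
\]
\end{definition}

The function $\alpha_u$ is increasing, takes values in $[0,1]$, and depends only on Alice's state.

\begin{lemma}\label{lem:mono}
\begin{enumerate}
\item[(a)] If $T_1,\dots,T_r$ are pairwise disjoint, then $\sum_i\alpha_u(T_i)\le1+(r-1)\xi$.
\item[(b)] Let $v\in T$, and let $T'$ be disjoint from $T\cup\{u\}$. Let $X$ be admissible on $A_u\ox E_u$ or on $A_uA_v\ox E_uE_v$, and let $Z$ be a Hermitian contraction on $A_{T'}R$. Then
\[
\|\bra aX\ox Z\ket a\|\le1+\xi-\alpha_u(T).
\]
\item[(c)] Let $\Theta,\Theta'$ be guesses for $u$ from disjoint sets $T,T'$, with $R=E_T$ and $R=E_{T'}$ respectively. Then $\|\bra a\Theta\ket a\bra a\Theta'\ket a\|\le\xi^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Up to a change of sign of $\Theta_i$, we have $\|\bra a\Theta_i\ket a\|=\bra aY_i\ket a$, where $Y_i=\bra{\eta_i}\Theta_i\ket{\eta_i}$ for an eigenvector $\eta_i$. The contraction $Y_i$ acts on $A_uA_{T_i}$. For $i\ne k$, the product $Y_iY_k$ has nine terms. By Lemma~\ref{lem:thin}(a),(c), each has norm at most $N^{-7/10}+4N^{-1/20}$, so $\|Y_iY_k\|\le\xi^2$. It follows that $\||Y_i|^{1/2}|Y_k|^{1/2}\|\le\xi$. The operator $\sum_i|Y_i|$ has the same norm as the block matrix $(|Y_i|^{1/2}|Y_k|^{1/2})_{ik}$, which is at most $1+(r-1)\xi$.

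(b) The one-port case is contained in (a). For two ports repeat the argument with $r=2$, applying Lemma~\ref{lem:thin}(c) to $A=A_uA_v$. An operator $Y$ thin on $A_u$ has $\tr_{A_uA_v}Y^2\le N^{3/10}$. Thus $N^{-7/10}$ is replaced by $N^{-1/5}$, and the bound $\xi^2$ still holds.

(c) This is the estimate of $\|Y_iY_k\|$ in (a), with Alice and Helen exchanged.
\end{proof}

Part (c) does not cover two guesses that both use Bob's system $K$. The next lemma provides a substitute for most ports.

\begin{lemma}\label{lem:K}
Suppose there are $P\ge\log N$ ports, in a pure state $\psi=a\ox\kappa$, where $\kappa$ is a state of Helen's systems and $K$. Let each port of a set $T$ undergo a binary projective measurement, with joint projectors $\Pi_b$. For each $u\notin T$ let
\begin{itemize}
\item $X_u$ be admissible on $A_uE_u$;
\item $Z_u=\sum_b\Pi_b\ox Z_{u,b}$, with Hermitian contractions $Z_{u,b}$ on $K$;
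\item $Y_u$ act on $E_{T^c}K$ and be thin on $E_u$.
\end{itemize}
Then $\frac1P\sum_{u\notin T}\|Y_uX_uZ_u\psi\|^2=o(1)$.
\end{lemma}

\begin{proof}
Put $G_u=Z_uX_uY_u^2X_uZ_u=\sum_b\Pi_b\ox G_{u,b}$, and $G_u=0$ for $u\in T$. Then $0\le G_{u,b}\le\1$, and the only system of Alice on which $G_{u,b}$ acts is $A_u$. By Lemma~\ref{lem:thin}(b), $\tr_{A_u}G_{u,b}^2\le N^{-3/5}$. With $G=\frac1P\sum_uG_u$ we have
\[
\bra\psi G\ket\psi^k\le\bra\psi G^k\ket\psi=\E\bra\psi G_{u_1}\cdots G_{u_k}\ket\psi ,
\]
where the $u_i$ are independent and uniform. For $k\le P$, the probability that more than $k/4$ letters repeat an earlier one is at most $2^k(k/P)^{k/4}$.

In every other word, at least $k/2$ ports occur exactly once, and at most $k/4$ occur more often. Let $\Lambda_b=G_{u_1,b}\cdots G_{u_k,b}$. In $\Lambda_b^\dag\Lambda_b$, trace out the systems $A_u$ that occur once, proceeding from the centre outwards. Each contributes a factor $N^{-3/5}$ to the norm. Then trace out the other $A_u$ that occur, at a cost of $N$ each. Since $\psi$ is a product state and Alice's marginals are at most $\1$,
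\[
\|\Lambda_b\psi\|^2\le N^{-3k/10+k/4}=N^{-k/20}.
\]
Therefore $\|G_{u_1}\cdots G_{u_k}\psi\|^2\le\sum_b\|\Lambda_b\psi\|^2\le2^PN^{-k/20}$. The choice $k=\lceil40P/\log N\rceil$ yields
\[
\bra\psi G\ket\psi\le2(41/\log N)^{1/4}+N^{-1/80},
\]
as required.
\end{proof}

\subsection{Partners}

Now let the ports be grouped into $n\ge2$ blocks of size $j$. For $s\le1/j$, let $T_s$ be the random set that contains at most one port of each block, each port with probability $s$, independently over the blocks. For $s\le1/(j+1)$ we define a second set $T'_s$. Given $T_s$, it contains at most one port of each block, each port outside $T_s$ with probability $s/(1-s)$, again independently over the blocks. The two sets are disjoint and have the same law. In expressions that concern a port $u$, the block of $u$ is deleted from both.

The following lemma says that a port can be guessed from $T_s$ with bias at most about $s$. To come close to this, it must rely on one specific other port.

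\begin{lemma}\label{lem:partner}
Let $m\ge5j$ be an integer and $t=1/(80m)$. For every port $u$ there are a number $\Delta_u\in[0,1]$ and a \emph{partner} $u^*$ in another block, with the following properties.
\begin{enumerate}
\item[(a)] If $0<s\le1/(j+1)$ and $y(T)$ are vectors with $\|y(T)\|\le\alpha_u(T)$, then
\[
\|\E\,y(T_s)\|\le s-\tfrac s4\Delta_u\1_{s\le t}+\Big(2\xi+(1-s)\E|\langle y(T'_s)|y(T_s)\rangle|\Big)^{1/2}.
\]
\item[(b)] If $\mathcal I$ contains each block other than that of $u$ independently with probability at least $1/2$, then
\[
\E\big[1-\alpha_u(\mathcal I\cup\{u^*\})\big]\le40\Delta_u+2^{-\lfloor2m/j\rfloor}.
\]
\end{enumerate}
\end{lemma}

The proof uses only Lemma~\ref{lem:mono}(a) and the monotonicity of $\alpha_u$. It is given in Appendix~\ref{app:partner}.

\section{Measurement interactions}\label{sec:meas}

In this Section we show that the capacities of a measurement can reproduce the sofic value of any subgroup test.

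\begin{theorem}\label{thm:meas}
Given a subgroup test $\mathcal T$ and a rational $\theta>0$, one can compute a measurement interaction $W$, whose POVM has entries in $\mathbb Q[i]$, and rationals $r_0,\lambda>0$, such that each $C\in\{C_H,C_{EH},\Cc\}$ satisfies
\[
r_0+\lambda\val(\mathcal T)\le C(W)\le r_0+\lambda\big(\val(\mathcal T)+\theta\big).
\]
\end{theorem}

The proof occupies the next three Subsections.

\subsection{Construction}

First replace each generator $x$ by $x^2$ in all words of the test. This cannot increase the sofic value. Given an action $\pi$, let $x$ act on $[n]\times\{0,1\}$ by $(k,0)\mapsto(\pi_xk,1)$ and $(k,1)\mapsto(k,0)$. Then $x^2$ acts as $\pi_x$ on both layers. So the sofic value is unchanged, and it is now approached by actions in which no generator has a fixed point.

Next enlarge $\mathcal W$ so that it contains $1$ and $\Sigma$ and is closed under deleting the leftmost letter of a reduced word. The acceptance probability ignores the added words. Put $\ell=|\mathcal W|$.

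An action defines a graph with an edge $k\to\pi_xk$ labelled $x$. The \emph{view} at $k$ is the subgraph, rooted at $k$, that is traced out by the words of $\mathcal W$. A \emph{pattern} is an isomorphism class of views without loops. A pattern $\Gamma$ is connected, has $2\le|\Gamma|\le\ell$ vertices, and determines an acceptance probability $w_\Gamma$. All patterns can be listed by inspecting the actions on at most $\ell$ points.

If $\Gamma$ embeds injectively in the graph of $\pi$, preserving labels and directions and sending the root to $k$, then the embedding is unique and the view at $k$ is $\Gamma$. We then say that $\Gamma$ \emph{occurs at} $k$. Thus
\begin{equation}\label{eq:patterns}
\sum_k\ \sum_{\Gamma\text{ occurs at }k}w_\Gamma\le n\val(\pi),
\end{equation}
with equality if no generator has a fixed point.

Each channel use has $j=2|\Sigma|$ ports, named $(x,+)$ and $(x,-)$. Form the disjoint union of all patterns and, for each $x$, one extra edge labelled $x$ with two endpoints. Give every edge $e$ of this union its own observable $X_e:=X_{e,3}$ from Lemma~\ref{lem:exist}. Each vertex $h$ of the union defines a \emph{query}, which is a $\pm1$-valued observable. It is the tensor product of $X_e$ on the port $(x,+)$ for each edge $e$ labelled $x$ that leaves $h$, and of $\bar X_e$ on $(x,-)$ for each edge $e$ labelled $x$ that enters $h$. We speak of \emph{edge queries} and \emph{pattern queries}, and let $Q$ be the number of the latter. There is exactly one edge query for each port.

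Set $t=1/(80m)$, $\delta=t^3$, $\lambda=\delta^\ell$ and $r_0=|\Sigma|t^2$. Here $m\ge\max\{5j,8Q\}$ is chosen so large that
\begin{equation}\label{eq:param}
Q\delta\le\theta/3,\qquad j\,2^{-\lfloor2m/j\rfloor}\le\lambda\theta/3 .
\end{equation}
This is possible because $1/\lambda$ is polynomial in $m$. The dimension $N$ is chosen last.

The channel draws at most one query. Each edge query has probability $t$. The root of a pattern $\Gamma$ has probability $w_\Gamma\delta^{\ell-|\Gamma|+1}$, and every other pattern query has probability $\delta$. With the remaining probability, which exceeds $1/2$, the use is \emph{idle}. Note that the probabilities of the vertices of $\Gamma$ multiply to $\lambda w_\Gamma$.

Besides her ports, Alice has a qubit, which is measured to give a sign. Bob is told which query was drawn. Unless the use is idle, the query is measured, and he receives its outcome $O=\pm1$ multiplied by Alice's sign.

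For $n$ uses and a pure state $\psi=a\ox\kappa$ of the ports and $K$, define
\[
D(\psi)=\E\big[\,|\mathcal A|-S(O_{\mathcal A}|K)\,\big].
\]
Here $\mathcal A$ is the set of non-idle uses, the entropy is evaluated for given queries, and the expectation is over the queries. The queries and $K$ are independent of $M$ in all three models. By concavity of the conditional entropy, therefore,
\begin{equation}\label{eq:D}
I(M:B^nK)\le\sup_\psi D(\psi).
\end{equation}
Conversely, with $K$ trivial, a fixed $\psi$ and uniformly random signs give $I(M:B^n)=D(\psi)$ with a passive helper.

\subsection{The direct part}

Let $\pi$ be an action on $[n]$ in which no generator has a fixed point. For all $k$ and $x$, Alice and Helen each prepare the state $\ket\Phi=N^{-1/2}\sum_i\ket{ii}$ between the port $(x,+)$ of use $k$ and the port $(x,-)$ of use $\pi_xk$. As in the conjugate constructions of~\cite{HW,KMWY16}, the operator $X_e\ox\bar X_e$ fixes $\ket\Phi^{AA'}\ket\Phi^{EE'}$.

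Say that an edge of the graph of $\pi$, or an occurrence of a pattern, is \emph{hit} if each of its vertices draws the corresponding edge query or pattern query. The outcomes on a hit set multiply to $+1$. Distinct hit sets are disjoint, because one vertex and its query determine the whole set. Each of them therefore lowers $S(O_{\mathcal A})$ by one bit from its maximum $|\mathcal A|$. By Eq.~\eqref{eq:patterns}, their expected number is $n|\Sigma|t^2+n\lambda\val(\pi)$. Hence $C_H(W)\ge r_0+\lambda\val(\mathcal T)$.

\subsection{The converse}

Fix $n\ge\log N$ and $\psi=a\ox\kappa$. Take $\Delta_u$ and $u^*$ from Lemma~\ref{lem:partner}, the blocks being the channel uses. Let $\mathcal E$ and $\mathcal P$ be the sets of uses with edge queries and with pattern queries. Then $D(\psi)=D_1+D_2$, where
\[
D_1=\E\big[|\mathcal E|-S(O_{\mathcal E}|K)\big],\qquad
D_2=\E\big[|\mathcal P|-S(O_{\mathcal P}|O_{\mathcal E}K)\big].
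\]

\emph{Step 1: edge queries.} Let $X_u$ be the edge query of the port $u$. Suppose that the edge queries on a set $T$ are measured. Let $Z_u(T)$ be the optimal observable in Eq.~\eqref{eq:bias} for predicting $X_u$ from their outcomes and $K$. Put
\[
y_u(T)=\bra aX_uZ_u(T)\ket a\,\kappa .
\]
The optimal bias is $\langle\kappa|y_u(T)\rangle$, and $\|y_u(T)\|\le\alpha_u(T)$.

Order the uses by independent uniform times in $[0,1]$. The ports with an edge query before time $\tau$ form a set distributed as $T_{\tau t}$. So the chain rule gives
\[
D_1\le\sum_u\int_0^t\|\E\,y_u(T_s)\|\,ds .
\]
By Lemma~\ref{lem:thin}(a), with Alice and Helen exchanged, $\bra aX_uZ_u(T'_s)\ket a$ is within $o(1)$ of an operator $Y_u$ on $E_uE_{T'_s}K$ that is thin on $E_u$. Thus
\[
|\langle y_u(T'_s)|y_u(T_s)\rangle|\le\|Y_uX_uZ_u(T_s)\psi\|+o(1).
\]
Draw $T_s$ and $T'_s$ once for all blocks. The event $u\notin T_s$ has probability $1-s$ and is independent of the other blocks. Lemma~\ref{lem:K}, with $T=T_s$, now shows that $(1-s)\E|\langle y_u(T'_s)|y_u(T_s)\rangle|$ is $o(1)$ on average over $u$. By Lemma~\ref{lem:partner}(a) and concavity of the square root,
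\begin{equation}\label{eq:D1}
D_1\le nr_0-\frac{t^2}8\sum_u\Delta_u+nj\,o(1).
\end{equation}

\emph{Step 2: pattern queries.} Fix the queries. Suppose that the query of $k\in\mathcal P$ has the factor $X$ on a port $u$. Call $u$ \emph{answered} if the query of the use containing $u^*$ has the factor $\bar X$ on $u^*$. In that case draw an arrow from $k$ to that use. Its query is then the other endpoint of the same pattern edge.

Call $k\in\mathcal P$ \emph{open} if one of its measured ports is not answered. Let $\mathcal R$ be the set of uses that drew the root of a pattern and from which no open use, including the use itself, can be reached along arrows. Patterns are connected. So from every $k\in\mathcal P$ one can reach an open use or an element of $\mathcal R$. Order $\mathcal P$ by increasing distance to this target set, and expand
\[
S(O_{\mathcal P}|O_{\mathcal E}K)=\sum_{k\in\mathcal P}S(O_k|O_{\mathcal P_{>k}}O_{\mathcal E}K).
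\]

Let $k\in\mathcal P\setminus\mathcal R$. It has a measured port $u$, with factor $X$, that is either unanswered or answered by an earlier use. Hence none of the conditioning uses has the factor $\bar X$ on $u^*$. If one of them, say $l$, has a factor $X'$ on $u^*$, then $X\ox X'$ is admissible by Lemma~\ref{lem:exist}. Write the observable in Eq.~\eqref{eq:bias} as $Z_0+O_lZ_1$, where $Z_0$ and $Z_1$ are Hermitian contractions that do not depend on $O_l$. If there is no such $l$, only $Z_0$ is present.

The operators $O_kZ_0$ and $O_kO_lZ_1$ equal $X$ and $X\ox X'$, tensored with Hermitian contractions on $K$ and on measured ports other than $u,u^*$. Let $\mathcal I$ be the set of ports of the idle uses. Lemma~\ref{lem:mono}(b), with $T=\mathcal I\cup\{u^*\}$, gives
\[
1-S(O_k|O_{\mathcal P_{>k}}O_{\mathcal E}K)\le2\big(1+\xi-\alpha_u(\mathcal I\cup\{u^*\})\big).
\]
Bound the right side by its sum over all ports $u$ of $k$. The event $k\in\mathcal P$ has probability at most $Q\delta$ and is independent of the other uses. By Lemma~\ref{lem:partner}(b),
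\begin{equation}\label{eq:D2}
D_2\le\E|\mathcal R|+2Q\delta\sum_u\big(\xi+40\Delta_u+2^{-\lfloor2m/j\rfloor}\big).
\end{equation}

\emph{Step 3: extracting an action.} Put $\pi_xk=l$ whenever the port $(x,+)$ of $k$ and the port $(x,-)$ of $l$ are partners of each other. These partial maps are injective and do not depend on the queries. Extend them to permutations of $[n]$.

Fix $k$ and $\Gamma$, and consider the event that $k$ draws the root of $\Gamma$ and lies in $\mathcal R$. Start from $k$ and repeatedly follow the partners of the measured ports. This produces a list of pairs (use, vertex of $\Gamma$) that is determined by the partners alone. The event requires each listed use to draw the listed vertex, and each port followed to be answered.

Suppose that the event has positive probability. Then the listed uses are distinct, and every vertex of $\Gamma$ is listed. If each is listed once, then the partners along every edge of $\Gamma$ are mutual. In this case $\Gamma$ occurs at $k$ in $\pi$, and the probability is $\lambda w_\Gamma$. Otherwise at least one more query is prescribed, and the probability is at most $\lambda\delta$. There are at most $Q$ patterns, so Eq.~\eqref{eq:patterns} yields
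\begin{equation}\label{eq:R}
\E|\mathcal R|\le n\lambda\big(\val(\mathcal T)+Q\delta\big).
\end{equation}

Finally, $m\ge8Q$ implies $80Q\delta\le t^2/8$. So the terms with $\Delta_u$ in Eq.~\eqref{eq:D1} outweigh those in Eq.~\eqref{eq:D2}. With Eqs.~\eqref{eq:param} and~\eqref{eq:R} we obtain
\[
\tfrac1nD(\psi)\le r_0+\lambda\big(\val(\mathcal T)+\tfrac23\theta\big)+j\,o(1).
\]
Choose $N$ so that the last term is at most $\lambda\theta/3$. By Eq.~\eqref{eq:D}, this proves Theorem~\ref{thm:meas}.\ \rule{0.5em}{0.5em}

\section{Unitary interactions}\label{sec:unit}

To implement an isometry by a unitary one needs an ancilla in a fixed state. In a unitary interaction Helen prepares this ancilla, and she may prefer another state. We shall add a large side channel that works well only if she complies. For a passive helper a swap is a sufficient penalty. Against conferencing encoders we need a gate that creates noise from every product input, at every block length.

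\subsection{A gate whose tensor powers entangle all product states}

Gates that entangle every product state in a single use were studied in~\cite{CDJYY,CJKZ}. The results of Section~\ref{sec:mono} give the stronger property that we require.

\begin{lemma}\label{lem:ent}
There are a rational $c>0$, an even $N$, and a unitary $V:\mathbb C^N\ox\mathbb C^N\to B\ox F$ with $|B|=2$ and entries in $\mathbb Q[i]$, such that the output of $V^{\ox n}$ satisfies $S(B^n)\ge cn$ for every $n$ and every input that is a product across $A^n:E^n$.
\end{lemma}

\begin{proof}
Let $V=V_1$ from Lemma~\ref{lem:exist}, with $N$ large. By concavity, and by taking copies of the input, we may assume that the input $\psi=a\ox\eta$ is pure and that $n\ge2$. Each use is a port $u$, and we regard $B_u$ as a tensor factor of $A_uE_u$. We apply Lemma~\ref{lem:partner} with $j=1$ and $m=10$, so $t=1/800$. Define
\[
\iota_u(T)=\tfrac12\big(1-S(B_u|B_T)\big)\in[0,1],\qquad \iota(s)=\frac1n\sum_u\E\,\iota_u(T_s).
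\]
With $\zeta=S(B^n)/n$, the chain rule in random order gives $\int_0^1\iota(s)\,ds=(1-\zeta)/2$.

Let $\rho$ be the state of $B_uB_T$. Dephase $B_u$ first with $\sigma_3$ and then with $\sigma_1$. Two applications of Lemma~\ref{lem:JS} show that
\[
\iota_u(T)\le\max_i\tfrac12\|\rho-\sigma_i\rho\sigma_i\|_1 .
\]
The right side is the expectation of $\Theta_u(T)=\frac12(Z-\sigma_iZ\sigma_i)$ for some Hermitian contraction $Z$ on $B_uB_T$. This operator has no identity component on $B_u$, so it is a guess for $u$ from $T$. Put $y_u(T)=\bra a\Theta_u(T)\ket a\,\eta$. Then, using Lemma~\ref{lem:mono}(c) for disjoint $T$ and $T'$,
\begin{equation}\label{eq:y}
\iota_u(T)\le\langle\eta|y_u(T)\rangle\le\|y_u(T)\|\le\alpha_u(T),\qquad|\langle y_u(T')|y_u(T)\rangle|\le\xi^2 .
\end{equation}

\emph{Step 1: small sets predict poorly.} By Lemma~\ref{lem:partner}(a), $\iota(s)\le s+o(1)$ for $s\le1/2$. We claim that, with $c_1=t^2/32000$,
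\begin{equation}\label{eq:strict}
\iota(s)\le s-c_1+o(1)\qquad\text{for }t/2\le s\le t .
\end{equation}
Ports with $\Delta_u\ge t/4000$ obey this bound by Lemma~\ref{lem:partner}(a). For the other ports, expand $\Theta_u(T_s)$ in Pauli matrices on $B_u$ and $B_{u^*}$. This gives at most twelve terms. By Lemma~\ref{lem:exist}, each is covered by Lemma~\ref{lem:mono}(b), with $T=\mathcal I\cup\{u^*\}$ and $\mathcal I$ the complement of $T_s\cup\{u\}$. Lemma~\ref{lem:partner}(b) then gives
\[
\E\,\iota_u(T_s)\le12\,(40\Delta_u+2^{-20}+\xi)\le t/4+o(1),
\]
which proves the claim.

\emph{Step 2: few ports are predicted by any two of three sets.} Partition the ports into $\Omega_0,\Omega_1,\Omega_2,\Omega_3$. Let $\mathcal U$ consist of the $u\in\Omega_0$ with $\iota_u(\Omega_i\cup\Omega_k)\ge0.99$ for all $1\le i<k\le3$. We claim that
\begin{equation}\label{eq:triple}
|\mathcal U|\le20n/\log N .
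\end{equation}
For $u\in\mathcal U$ let $\Theta=\Theta_u(\Omega_1\cup\Omega_3)$ and $Y=\bra a\Theta_u(\Omega_2\cup\Omega_3)\ket a$. Then $\|\Theta\psi-\psi\|\le\sqrt{0.02}$ and $\|Y\psi\|\ge0.99$, so $\|Y\Theta\psi\|^2\ge0.71$. By Lemma~\ref{lem:thin}(a), $Y$ is within $o(1)$ of a sum $Y_0$ of three operators that are thin on $E_u$. For large $N$, the operator $G=0.99\,\Theta Y_0^2\Theta$ therefore satisfies
\[
0\le G\le\1,\qquad\bra\psi G\ket\psi\ge0.7,\qquad\tr_{A_u}G\le81N^{-3/5}.
\]
The last bound follows from Lemma~\ref{lem:thin}(b), applied to the nine terms of $Y_0\Theta$.

The operator $G$ acts on $A_uR$, where $R=A_{\Omega_3}E_{\Omega_1^c}B_{\Omega_1}$. Data processing of the relative entropy between $\psi^{A_uR}$ and $(\1/N)\ox\psi^R$, under the measurement $\{G,\1-G\}$, gives
\[
\log N-S(A_u|R)\ge0.7\log(N^{8/5}/81)-1 .
\]
So $S(A_u|R)\le-0.1\log N$ for large $N$, and by subadditivity $S(A_{\mathcal U}|R)\le-0.1|\mathcal U|\log N$. Removing $B_{\Omega_1}$ from the conditioning costs at most $2n$. Helen's systems can then be removed at no cost, since they are independent of Alice's. Thus
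\[
S(A_{\mathcal U}|A_{\Omega_3})\le2n-0.1|\mathcal U|\log N .
\]
By symmetry the same holds with $\Omega_1$ in place of $\Omega_3$. By weak monotonicity the two left sides have a non-negative sum, and Eq.~\eqref{eq:triple} follows.

\emph{Step 3: a nearly pure output contradicts Steps 1 and 2.} For disjoint $T,T'$ write $z=\iota_u(T)$, $z'=\iota_u(T')$ and $d=1-z-z'$. By Eq.~\eqref{eq:y} and Lemma~\ref{lem:mono}(a),
\[
(1-d)^2\le\alpha_u(T)^2+\alpha_u(T')^2+2\xi^2\le1-2zz'+o(1).
\]
Hence $d\ge zz'-o(1)\ge-o(1)$, and $z'(1-z')=zz'+z'd\le2d+o(1)$. It follows that
\begin{equation}\label{eq:sharp}
z'<0.99\quad\Longrightarrow\quad z\ge1-201d-o(1).
\end{equation}

Let $c=c_1t/10^4$ and $d(s)=1-\iota(s)-\iota(1-c-s)$. Then $d(s)\ge-o(1)$ and $\int_0^{1-c}d(s)\,ds\le\zeta+c$. By averaging over $s_1\in[t/2,t]$, with $s_2=s_3=(1-c-s_1)/2$, we find a choice for which
\[
\sum_{i=1}^3d(s_i)\le10(\zeta+c)/t+o(1).
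\]
Assign the ports independently to $\Omega_0,\dots,\Omega_3$ with probabilities $c,s_1,s_2,s_3$. For $u\in\Omega_0\setminus\mathcal U$, Eq.~\eqref{eq:sharp} applies with $T$ one of $\Omega_1,\Omega_2,\Omega_3$ and $T'$ the union of the other two. Take expectations conditional on $u\in\Omega_0$, average over $u$, and use Eq.~\eqref{eq:triple}. The result is
\[
\sum_{i=1}^3\iota(s_i)\ge1-\frac{20}{c\log N}-\frac{2010(\zeta+c)}t-o(1).
\]
By Step 1 the left side is at most $1-c_1+o(1)$. For large $N$ this forces $\zeta\ge c$.
\end{proof}

\subsection{Replacing an isometry by a unitary}

We shall use a standard observation about noiseless wires. Suppose that Bob receives a subsystem $R$ of Alice's input unchanged, together with a further system $R'$, and that the inputs are pure. Let $M'$ consist of $M$ and the outcome of a basis measurement on $R$. Concavity of the entropy of the system that purifies $RR'$ gives
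\begin{equation}\label{eq:wire}
S(RR'|M)\ge S(R'|M'),\qquad\text{hence}\qquad I(M:RR')\le\log|R|+I(M':R').
\end{equation}
The refined inputs are still products, and Helen's state is not affected. So the wire adds exactly $\log|R|$ to each capacity. For $\Cc$ the same is true of a wire from Helen to Bob.

\begin{theorem}\label{thm:unit}
Let $W$ be an interaction with algebraic entries and let $\epsilon>0$ be rational.
\begin{enumerate}
\item[(a)] One can compute an integer $L$ and a unitary interaction $U$ with
\[
L+C_H(W)\le C_H(U)\le C_{EH}(U)\le L+C_{EH}(W)+\epsilon .
\]
\item[(b)] If $W$ is a measurement interaction, one can compute an integer $L$ and a unitary interaction $U$ with
\[
L+\Cc(W)\le\Cc(U)\le L+\Cc(W)+\epsilon .
\]
\end{enumerate}
In both cases $U$ has algebraic entries.
\end{theorem}

\begin{proof}
Give Helen an ancilla $E_0$ and enlarge $F$, so that $W$ is the restriction to $\ket0^{E_0}$ of a unitary $\widetilde W:AEE_0\to BF$. Add registers $A_1,E_1,B_1,F_1$ with $|B_1|=2^L$, and let
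\[
U=\widetilde W\,\big(\proj0^{E_0}\ox U_0+(\1-\proj0)^{E_0}\ox U_1\big),
\]
where $U_0,U_1:A_1E_1\to B_1F_1$ are unitaries. The unitary $U_0$ hands $L$ qubits of $A_1$ to Bob and everything else to $F_1$. In (a), $|A_1|=|E_1|=2^L$ and $U_1$ is the swap. In (b), $U_1=V^{\ox L}$, with the fixed gate $V$ of Lemma~\ref{lem:ent}. The lower bounds follow by preparing every $E_0$ in $\ket0$.

For the upper bounds take an ensemble for $n$ uses. Let $p_k$ be the probability that the $k$-th ancilla is not in $\ket0$, and let $p$ be the mean of the $p_k$. We compare $U$ with the channel that resets each ancilla to $\ket0$ just before $\widetilde W$ acts.

Following~\cite{LS}, insert the resets one at a time. By the gentle measurement lemma, the $k$-th reset changes the state by at most $2\sqrt{p_k}$ in trace distance. It leaves the joint state of $M$, $K$ and all of Bob's outputs except $B_k$ unchanged. By the continuity bound of~\cite{Winter}, it changes $S(B^n|B_1^nK)$ and $S(B^n|B_1^nKM)$ by at most $\omega(p_k)$ each, where
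\[
\omega(p)=4\sqrt p\,\log|B|+(1+2\sqrt p)\,H_2\Big(\frac{2\sqrt p}{1+2\sqrt p}\Big).
\]
This function is concave and does not depend on $L$. So the resets together change $I(M:B_1^nB^nK)$ by at most $2n\omega(p)$.

With the resets in place, $B^n$ is produced by $W^{\ox n}$, and each ancilla is discarded after serving as a control. We may therefore suppose that the set $\mathcal G$ of non-zero ancillas is measured at the start. Its expected size is $np$.

(a) The set $\mathcal G$ is independent of $M$, so conditioning on it cannot lower the mutual information. Given $\mathcal G$, Bob receives $L(n-|\mathcal G|)$ qubits from Alice. He also receives some registers from Helen, which we count as part of $K$. Eq.~\eqref{eq:wire} gives
\[
C_{EH}(U)\le L+C_{EH}(W)+\max_{0\le p\le1}\big[2\omega(p)-Lp\big].
\]

(b) Include $\mathcal G$ in $M$ and refine to pure inputs. Neither step lowers the mutual information. Given $M$, the system $B_1^n$ consists of qubits $R$ of Alice and of $L|\mathcal G|$ outputs $B'$ of the gate $V$. By the first inequality in Eq.~\eqref{eq:wire},
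\[
I(M:B_1^nB^n)\le nL+I(M':B^n)-S(B'|B^nM').
\]
Since $B^n$ is classical, the last entropy is non-negative. It is also at least $S(B'|M')-n\log|B|$, and $S(B'|M')\ge cLnp$ by Lemma~\ref{lem:ent}. Hence
\[
\Cc(U)\le L+\Cc(W)+\max_{0\le p\le1}\big[2\omega(p)-\max\{0,\,cLp-\log|B|\}\big].
\]

Both maxima tend to $0$, at a computable rate, as $L\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\mathcal T$ and $\theta$ from Lemma~\ref{lem:AL} and apply Theorem~\ref{thm:meas} with $\theta/2$. The capacities of the resulting measurement are at least $r_0+\lambda$ if the machine halts, and at most $r_0+\lambda-\lambda\theta/2$ otherwise. Theorem~\ref{thm:unit}, with $\epsilon=\lambda\theta/4$, gives a unitary $U$ for which the chosen capacity has a known threshold and a gap of $\lambda\theta/4$.

It remains to equalize the dimensions of $U$. Since $|A||E|=|B||F|$, there are positive integers with
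\[
d_{AB}d_{AF}=|E|,\quad d_{EB}d_{EF}=|A|,\quad d_{AB}d_{EB}=|F|,\quad d_{AF}d_{EF}=|B| .
\]
Add noiseless wires of these dimensions from the indicated input to the indicated output. All four dimensions become $|A||E|$. By Eq.~\eqref{eq:wire}, $\Cc$ increases by $\log(d_{AB}d_{EB})$ and $C_{EH}$ by $\log d_{AB}$. The capacity $C_H$ increases by at least $\log d_{AB}$ and remains below $C_{EH}$. So the gap is preserved.

Both classes are closed under tensor powers. A suitable power has a gap of at least $2$, and a rational $r$ as in the statement can then be computed.\ \rule{0.5em}{0.5em}

\begin{remark}
For fixed $n$, the maximum in Eq.~\eqref{eq:cap} can be computed to any precision. So on neither class is there a computable function of the dimensions that bounds the block length $n$ needed to come within a fixed distance of the capacity. Likewise, no algorithm produces for every such interaction a sequence of upper bounds converging to it.
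\end{remark}

\begin{remark}
For a measurement interaction, $\mathcal N$ and all channels $\mathcal N(\cdot\ox\eta)$ break entanglement. The capacity with a separable helper and the ordinary capacity of $\mathcal N$ are therefore single-letter~\cite{KMWY16,Shor02}. On the other hand, the sum capacity of $\mathcal N$ as a multiple access channel with unentangled senders lies between $C_H$ and $\Cc$. By Theorem~\ref{thm:meas} it is uncomputable too, although the output is classical.
\end{remark}

\section{Conclusions}

We have shown that the three unrestricted helper capacities of~\cite{KMWY16} cannot be approximated by any algorithm, either for unitary interactions or for measurements. The measurements constructed here have a simple family of nearly optimal inputs, namely networks of maximally entangled pairs. The uncomputable part is the choice of the network. Knowledge of the message and entanglement with the receiver give the helper almost no further advantage.

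Our reduction uses unbounded dimensions, and its gap is a small fraction of the capacity. It leaves open whether the capacities of these two classes are computable in each fixed dimension, and whether they can be approximated within a constant factor. It also does not cover the controlled-unitaries of~\cite{KMWY16}, for which $C_H$ and $C_{EH}$ measure how well a set of unitary operations can be distinguished.

\appendices

\section{Random observables}\label{app:random}

We prove Lemma~\ref{lem:exist}. Let the $V_l$ be independent and Haar distributed. A real function $f$ of them that is $\Lambda$-Lipschitz in the Hilbert--Schmidt metric satisfies
\[
\Pr\{|f-\E f|\ge z\}\le2\exp(-c_0N^2z^2/\Lambda^2)
\]
with an absolute constant $c_0>0$~\cite{MM}. We apply this to real and imaginary parts. The map $V_l\mapsto X_{l,i}$ is $2$-Lipschitz. The supremum of a multilinear form in at most four unit vectors of $\mathbb C^d$ is at most twice its maximum over $1/8$-nets, which have $e^{O(d)}$ elements.

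Since $\E X_{l,i}=0$, union bounds over $e^{O(N^2)}$ and $e^{O(N)}$ points show that, with probability at least $1-e^{-N}$ for large $N$,
\begin{equation}\label{eq:good}
\|X_{l,i}\|_{\rm R}<N^{1/40},\qquad\|X_{l,i}\|_{\rm inj}<N^{-19/40}\qquad\text{for all }l,i .
\end{equation}
It remains to bound $\|X\ox X'\|_{\rm inj}$ for each of the required pairs.

Fix unit vectors $a,a'$ on $AA'$ and $e,e'$ on $EE'$, and let $f(X,X')=\bra{a\ox e}X\ox X'\ket{a'\ox e'}$. The Schmidt decompositions of $a$ and $e$ give $a\ox e=\sum_\mu\beta_\mu u_\mu\ox v_\mu$. Here $\sum_\mu\beta_\mu^2=1$, and the $u_\mu\in A\ox E$ and $v_\mu\in A'\ox E'$ are orthonormal families of product vectors. Using the same notation with primes for $a'\ox e'$, we obtain, for arbitrary operators $X$ and $X'$,
\[
|f(X,X')|=\Big|\sum_{\mu\nu}\beta_\mu\beta'_\nu\bra{u_\mu}X\ket{u'_\nu}\bra{v_\mu}X'\ket{v'_\nu}\Big|\le\|X\|_{\rm inj}\|X'\|_2 .
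\]
The same holds with $X$ and $X'$ exchanged. So on the event~\eqref{eq:good}, $f$ is $4N^{-19/40}$-Lipschitz in the $V_l$. Extend its real and imaginary parts to all tuples of unitaries, with the same Lipschitz constant and with values in $[-1,1]$.

For $l\ne l'$ the mean of $X\ox X'$ is zero. For $l=l'$,
\[
\E\,X_{l,i}\ox X_{l,i'}=\delta_{ii'}\,\frac{N^2\operatorname{SWAP}-\1}{N^4-1}.
\]
The extended functions therefore have means $O(N^{-2})$. Each exceeds $N^{-9/20}/4$ in modulus with probability at most $\exp(-c'N^{2+1/20})$, for a constant $c'>0$. A union bound over nets of size $e^{O(N^2)}$ gives $\|X\ox X'\|_{\rm inj}<N^{-9/20}$ with probability tending to $1$.

The conditions are open, and the unitaries with entries in $\mathbb Q[i]$ are dense, by the Cayley transform. This completes the proof.

\section{Existence of partners}\label{app:partner}

We prove Lemma~\ref{lem:partner}. The ingredients are standard in the study of intersecting families: Katona's circle~\cite{Katona}, the eigenvalue bound as used by Friedgut~\cite{Friedgut}, and the Fourier analysis of the linearity test~\cite{BLR,BCHKS}.

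Let $\Omega$ be the set of ports outside the block of $u$, and put $g=\max\{\alpha_u-\xi,0\}$. This function is increasing and satisfies $\alpha_u^2\le g^2+2\xi$. By Lemma~\ref{lem:mono}(a),
\begin{equation}\label{eq:g}
\sum_ig(T_i)\le1\qquad\text{for pairwise disjoint sets }T_i\subseteq\Omega .
\end{equation}

\emph{Part (a).} Place each block on the circle $\mathbb R/\mathbb Z$ as $j$ equally spaced points, with an independent uniform rotation. The ports in the arc $[z,z+s)$ form a set distributed as $T_s$. Let $G(z)$ be the value of $g$ on this set, and let $\gamma_s=\max_zG(z)$, which increases with $s$. Define $\Delta_u=\E(1-\gamma_t)$.

Rotate the circle so that $G(0)=\gamma_s$. For $-s\le z<0$, Eq.~\eqref{eq:g} gives $G(z)^2+G(z+s)^2\le\gamma_s$. The arcs that start in $[s,1-s)$, in one residue class modulo $s$, are disjoint from each other and from $[0,s)$. Their values sum to at most $1-\gamma_s$, and each is at most $\min\{\gamma_s,1-\gamma_s\}\le1/2$. Therefore
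\[
\int G(z)^2dz\le s\gamma_s+\tfrac s2(1-\gamma_s),\qquad\text{and so}\qquad\E\,g(T_s)^2\le s\big(1-\tfrac12\Delta_u\1_{s\le t}\big).
\]

On one block, the transition operator from $T_s$ to $T'_s$ fixes the constants and multiplies every function of mean zero by $-s/(1-s)$. All eigenvalues of its tensor power are thus at least $-s/(1-s)$. Separating $y$ into its mean and the remainder yields
\[
\|\E\,y(T_s)\|^2\le s\,\E\|y(T_s)\|^2+(1-s)\,\E\langle y(T'_s)|y(T_s)\rangle .
\]
The last two displays imply (a).

\emph{Part (b).} If $\Delta_u\ge1/40$, any partner will do. Otherwise let $\mathcal F=\{T:g(T)\ge1-20\Delta_u\}$. This family is closed under supersets, and by Eq.~\eqref{eq:g} any two of its members intersect.

By Markov's inequality, with probability at least $19/20$ some arc of length $t$ belongs to $\mathcal F$. A uniformly random arc of length $19t$ contains it with probability $18t$. So $\Pr\{T_{19t}\in\mathcal F\}\ge17.1t$. Let $p=20t=1/(4m)$, and call a set $p$-random if it contains each port independently with probability $p$. As $p(1-p)^{j-1}\ge19t$, a $p$-random set can be coupled so as to contain $T_{19t}$. It therefore lies in $\mathcal F$ with probability at least $\frac56p$.

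Colour $\Omega$ uniformly at random with $4m$ colours. At most one colour class lies in $\mathcal F$. With probability at least $5/6$ one does, and we call it the winner. In that case a union of classes lies in $\mathcal F$ exactly when it includes the winner.

Split the colours at random into four groups of size $m$. Let $J$ be the union of the classes in groups $1,2$, and $J'$ that of groups $1,3$. These are independent uniform subsets of $\Omega$. Put $f=1-2\cdot\1_{\mathcal F}$, with Fourier coefficients $\hat f(R)=\E\,f(J)(-1)^{|R\cap J|}$. A winner lies in an even number of the sets $J$, $J'$, $J\triangle J'$. Hence
\[
\sum_R\hat f(R)^3=\E\,f(J)f(J')f(J\triangle J')\ge\tfrac23 .
\]
By Parseval's identity, some $R$ has $\hat f(R)\ge2/3$. Since $\Pr\{J\in\mathcal F\}\ge5/12$, we have $\hat f(\emptyset)\le1/6$, so $R$ is not empty. Choose $u^*\in R$. As $f$ is decreasing,
\[
\hat f(\{u^*\})=\tfrac12\E\,\big|f(J\setminus\{u^*\})-f(J\cup\{u^*\})\big|\ge\hat f(R)\ge\tfrac23 .
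\]
So the events $J\in\mathcal F$ and $u^*\in J$ differ with probability at most $1/6$.

If there is a winner that misses $u^*$, these two events differ with conditional probability at least $1/2$. Such a winner therefore exists with probability at most $1/3$. Consequently the class of $u^*$ is the winner with probability at least $1/2$. In other words, a $p$-random set together with $u^*$ lies in $\mathcal F$ with probability at least $1/2$.

Finally, the union of $\lfloor2m/j\rfloor$ independent $p$-random sets meets each block independently, with probability at most $1/2$. It can thus be coupled so as to lie inside $\mathcal I$. Hence $\mathcal I\cup\{u^*\}\in\mathcal F$ except with probability at most $2^{-\lfloor2m/j\rfloor}$. Since $\alpha_u\ge g$, this proves (b).

\begin{thebibliography}{99}

\bibitem{KMWY14} S. Karumanchi, S. Mancini, A. Winter and D. Yang, ``Quantum channel capacities with passive environment assistance,'' arXiv:1407.8160.

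\bibitem{KMWY16} S. Karumanchi, S. Mancini, A. Winter and D. Yang, ``Classical capacities of quantum channels with environment assistance,'' arXiv:1602.02036.

\bibitem{EPG} D. Elkouss and D. P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' arXiv:1601.06101.

\bibitem{LALS} F. Leditzky, M. A. Alhejji, J. Levin and G. Smith, ``Playing games with multiple access channels,'' arXiv:1909.02479.

\bibitem{BMZ} A. Bhattacharyya, A. Mehta and Y. Zhao, ``On the undecidability of quantum channel capacities,'' arXiv:2601.22471.

\bibitem{UQ} ``The uncomputability of quantum capacity,'' arXiv:2612.19998.

\bibitem{BCLV} L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.

\bibitem{BCV} L. Bowen, M. Chapman and T. Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.

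\bibitem{UG} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{Shor02} P. W. Shor, ``Additivity of the classical capacity of entanglement-breaking quantum channels,'' \emph{J. Math. Phys.} 43, 4334 (2002).

\bibitem{BH} J. Bri\"et and P. Harremo\"es, ``Properties of classical and quantum Jensen--Shannon divergence,'' \emph{Phys. Rev. A} 79, 052311 (2009).

\bibitem{Aud} K. M. R. Audenaert, ``Quantum skew divergence,'' \emph{J. Math. Phys.} 55, 112202 (2014).

\bibitem{LKH} T.-C. Lin, I. H. Kim and M.-H. Hsieh, ``A new operator extension of strong subadditivity of quantum entropy,'' \emph{Lett. Math. Phys.} 113, 68 (2023).

\bibitem{HW} P. Hayden and A. Winter, ``Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$,'' \emph{Commun. Math. Phys.} 284, 263 (2008).

\bibitem{CDJYY} J. Chen, R. Duan, Z. Ji, M. Ying and J. Yu, ``Existence of universal entangler,'' arXiv:0704.1473.

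\bibitem{CJKZ} J. Chen, Z. Ji, D. W. Kribs, B. Zeng and F. Zhang, ``Minimum entangling power is close to its maximum,'' arXiv:1210.1296.

\bibitem{LS} D. Leung and G. Smith, ``Continuity of quantum channel capacities,'' \emph{Commun. Math. Phys.} 292, 201 (2009).

\bibitem{Winter} A. Winter, ``Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.} 347, 291 (2016).

\bibitem{MM} E. Meckes and M. Meckes, ``Spectral measures of powers of random matrices,'' \emph{Electron. Commun. Probab.} 18, no.~78 (2013).

\bibitem{Katona} G. O. H. Katona, ``A simple proof of the Erd\H{o}s--Chao Ko--Rado theorem,'' \emph{J. Combin. Theory B} 13, 183 (1972).

\bibitem{Friedgut} E. Friedgut, ``On the measure of intersecting families, uniqueness and stability,'' \emph{Combinatorica} 28, 503 (2008).

\bibitem{BLR} M. Blum, M. Luby and R. Rubinfeld, ``Self-testing/correcting with applications to numerical problems,'' \emph{J. Comput. Syst. Sci.} 47, 549 (1993).

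\bibitem{BCHKS} M. Bellare, D. Coppersmith, J. H\aa stad, M. Kiwi and M. Sudan, ``Linearity testing in characteristic two,'' \emph{IEEE Trans. Inf. Theory} 42, 1781 (1996).

\end{thebibliography}

\end{document}
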